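# Sharp Recall Bounds for Pairwise Entity Resolution under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barnes, Miller and Dubrawski showed that the expected recall of a pairwise entity resolution system is at least the recall $r$ of its match function. Their bound gives no credit to chains of matches. We determine how much credit can be guaranteed when an entity has $k$ records with Gaussian noise and the match function thresholds a norm of their difference. Our bounds are uniform in the dimension, the covariance and the norm. Let $k=r^{-\alpha}$ and $r\to0$. For $\alpha<1$, the original bound is asymptotically optimal. For $1<\alpha\le4/3$, the optimal bound is $r^{2(2-\sqrt{3\alpha})^2+o(1)}$. For $\alpha>4/3$, recall tends to one. The main step is a dimension-free connectivity theorem for Gaussian random geometric graphs in arbitrary norms.

## 1 Introduction

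Entity resolution (ER) groups the records of a dataset by the object they describe. A pairwise system does this by repeatedly testing two records for a match and merging them. Barnes, Miller and Dubrawski [1] asked what a small set of labeled pairs guarantees about such a system. They proved that if the match function accepts a fraction $r$ of the true pairs, then the output has expected pairwise recall at least $r$.

The output also contains pairs joined by chains. If $x_1\approx x_2$ and $x_2\approx x_3$, where $\approx$ denotes a match, then $x_1$ and $x_3$ are resolved together. The bounds in [1] treat all such additional pairs as errors, and some assumption is needed to do better. Suppose each entity has ten equally likely spellings and only identical spellings match. Then $r=0.1$, and the expected recall stays at $0.1$ however many records are collected.

We consider the setting of the synthetic experiment in [1], where a record is its entity's feature vector plus Gaussian noise. We allow any match function that thresholds a norm or seminorm of the difference of two records. This includes Mahalanobis distances, and logistic regression on absolute or squared feature differences when each difference counts against a match.

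In a fixed dimension, enough records will fill in the gaps and connect most of an entity. The usual covering argument needs exponentially many records in the dimension. We show that about $r^{-4/3}$ records always suffice. Table 1 gives the best guarantee in terms of $r$ and the entity size $k$.

**Table 1: Best guarantee on expected recall, for $k=\lceil r^{-\alpha}\rceil$ and $r\to0$**

| Entity size | Bound in [1] | Optimal bound |
|---|---|---|
| $0<\alpha<1$ | $r$ | $(1+o(1))\,r$ |
| $1<\alpha\le 4/3$ | $r$ | $r^{2(2-\sqrt{3\alpha})^2+o(1)}$ |
| $\alpha>4/3$ | $r$ | $1-o(1)$ |

As $\alpha$ crosses $1$, the exponent jumps from $1$ to $2(2-\sqrt3)^2\approx0.144$. Past $4/3$, the bound in [1] is too low by a factor of about $1/r$ for *every* match function in the class.

We make three contributions:

1. **Dimension-Free Connectivity:** Suppose every point of a convex region expects $e^{C\sqrt{\log k}}$ matches inside the region. Then, with high probability, all records in the region are connected (Theorem 1).
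2. **Improved Performance Bounds:** We bound the measure of the largest such region using $r$ and $k$ alone, which gives the recall guarantees (Theorem 2).
3. **Optimality:** Euclidean thresholds attain every row of Table 1. The entity size needed to guarantee any fixed recall in $(1/2,1)$ is $r^{-4/3}e^{\Theta(\sqrt{\log(1/r)})}$ (Theorem 3 and Corollary 1).

Section 2 reviews related work. Section 3 proves the lower bounds, and Section 4 constructs the matching examples.

## 2 Related Work

Benjelloun et al. [2] introduced the ICAR properties of match and merge functions: idempotence, commutativity, associativity and representativity. The last says that a merged record keeps the matches of its constituents. By Lemma 1 of [1], an ICAR system places each connected component of the match graph inside one output entity. The system in Theorem 3 of [1] outputs exactly these components. Recent experiments show that chains can bring large gains as well as large losses [3]. We know of no earlier guarantee on the gain in terms of $r$ and $k$ alone.

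Our match graph is a random geometric graph. Penrose [4] determined the connectivity threshold for Gaussian points in a fixed dimension with the Euclidean norm. The closest result that is uniform in the dimension is Hu's connectivity law for uniform points on a sphere [5]. There, all neighborhoods are congruent and have equal measure. Here the norm is arbitrary, and most matches can involve a small set of records, an effect known as hubness [6]. Our examples use a high-dimensional central limit argument as in [7].

Several tools come from Gaussian analysis. Lemma 1 applies the standard derivation of reverse hypercontractivity [8, 9] to an improved logarithmic Sobolev inequality of Fathi, Indrei and Ledoux [10]. Other improvements under symmetry appear in [11]. Lemma 3 uses the Maurey–Pisier rotation argument [12] and the self-concordance of log-Laplace transforms [13]. Lemma 4 rests on Nakamura and Tsuji's extension [14] of Royen's Gaussian correlation inequality. Revealing vertices in batches to reduce the number of components follows Censor-Hillel et al. [15].

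## 3 Lower Bounds on Recall

An entity has $k\ge2$ independent records $x_1,\dots,x_k$ from one Gaussian distribution on $\mathbb R^d$. Two records match when their difference lies in a closed convex set $K=-K$. After an affine change of coordinates on the support, the distribution is the standard Gaussian $\gamma$. We use the following notation.

| Symbol | Meaning |
|---|---|
| $r$ | Direct recall $\mathbb P(x_1\approx x_2)$, assumed positive |
| $\ell,\ L$ | $\log(1/r)$ and $\log k$ |
| $P_k$ | Probability that $x_1,x_2$ are connected in the match graph on $x_1,\dots,x_k$ |
| $N(x)$ | The set $x+K$ of points that match $x$ |
| $g(x),\ U(x)$ | $\gamma(N(x))>0$ and $-\log g(x)$ |
| $\gamma_Q$ | $\gamma$ conditioned on the set $Q$ |
| $c,\ C$ | Positive absolute constants, which may change from line to line |

Call a probability measure *strongly log-concave* if it has a log-concave density with respect to $\gamma$. An example is $\gamma_Q$ for convex $Q$. Write $H(\nu)$ and $I(\nu)$ for the entropy and Fisher information of $\nu$ relative to $\gamma$. We use six known facts.

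- **(F1)** (Prékopa [16].) Marginals of log-concave functions are log-concave. Also $\gamma((1-t)A+tB)\ge\gamma(A)^{1-t}\gamma(B)^t$ for convex $A,B$ and $0<t<1$.
- **(F2)** (Borell [17].) A real log-concave variable $W$ with mean $0$ and variance $1$ has $\mathbb P(|W|>t)\le2e^{-ct}$. Hence $\mathbb EW^4\le C$, $\mathbb E|W|\ge c$, and $\mathbb E[W^2\mid\mathcal E]\le C\log^2(2/\mathbb P(\mathcal E))$ for any event $\mathcal E$ of positive probability.
- **(F3)** (Caffarelli [18].) The optimal quadratic transport map from $\gamma$ to a strongly log-concave $\nu$ is $1$-Lipschitz. So $\nu$ inherits the Gaussian inequalities $\operatorname{Var}f\le\mathbb E|\nabla f|^2$ and $\mathbb E|f-\mathbb Ef|\le C\,\mathbb E|\nabla f|$, as well as $\mathbb Ee^{t(f-\mathbb Ef)}\le e^{t^2/2}$ for $1$-Lipschitz $f$. In particular, its covariance is at most the identity.
- **(F4)** (Talagrand [19].) $W_2(\nu,\gamma)^2\le2H(\nu)$. In particular, the mean $b$ of $\gamma_Q$ has $|b|^2\le2\log(1/\gamma(Q))$.
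- **(F5)** ([10, Theorem 1], with (F3).) A strongly log-concave $\nu$ with mean zero has $H(\nu)\le I(\nu)/4$.
- **(F6)** ([14, Theorem 2.4 and Lemma 2.6].) If $f_1,f_2$ are the Lebesgue densities of strongly log-concave measures with mean zero, then $\int f_1(z)f_2(z)/\gamma(z)\,dz\ge1$, where $\gamma(z)$ is the Gaussian density.

### 3.1 Records with Many Matches

**Lemma 1.** *For $0<q\le1$, we have $\mathbb E_\gamma g^q\ge r^{4q/(3+q)}$. Moreover $\mathbb E_\gamma U\le4\ell/3$, and for $u\ge4\ell/3$,*
$$\gamma(U>u)\le\exp\Big(-\big(\sqrt u-\sqrt{4\ell/3}\big)^2\Big).$$

The average record matches a fraction $r$ of its entity. The lemma says that a typical record matches a fraction at least about $r^{4/3}$.

*Proof.* The case $q=1$ is the identity $\mathbb Eg=r$, so let $q<1$. Let $f$ be the indicator of $K/\sqrt2$, which has mean $r$. For $Y\sim\gamma$, put
$$f_t(x)=\mathbb Ef\big(e^{-t}x+\sqrt{1-e^{-2t}}\,Y\big),\qquad s(t)=1-\tfrac14(1-q)e^{4t}.$$
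At $t_*=\frac14\log4$ we have $f_{t_*}=g$ and $s(t_*)=q$.

By (F1), $f_t$ is even and log-concave. So (F5) applies to $\nu_t\propto f_t^{s}\gamma$ for $0<t\le t_*$. Differentiating and integrating by parts,
$$\frac d{dt}\Big(\frac1s\log\mathbb Ef_t^s\Big)=\frac{s'H(\nu_t)+(1-s)I(\nu_t)}{s^2}=\frac{1-s}{s^2}\big(I(\nu_t)-4H(\nu_t)\big)\ge0.$$
Since $s(0)=(3+q)/4$, comparing $t\downarrow0$ with $t_*$ proves the first claim. The second follows because $(1-g^q)/q\uparrow U$ as $q\downarrow0$.

Finally, $\nabla U(x)$ is the mean of $\gamma_{N(x)}$, so $|\nabla U|^2\le2U$ by (F4). Thus $\sqrt{2U}$ is $1$-Lipschitz with mean at most $\sqrt{8\ell/3}$. Gaussian concentration gives the tail bound. ∎

A record's matches are of little use if they have no further matches. We therefore prune the space. Start from $D=\mathbb R^d$ and repeatedly delete all $x\in D$ with $\gamma(N(x)\cap D)<\theta$. Call the limit the *core* $A_\theta$. It is closed and convex by (F1). The set $A=A_\theta$ satisfies
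$$\gamma(N(x)\cap A)\ge\theta\quad\text{for all }x\in A.\tag{1}$$
Any set satisfying (1) survives the pruning, so $A_\theta$ is the largest such set.

**Lemma 2.** *(a) $\gamma(A_\theta^c)\le2\gamma(g<4\theta)$.*

*(b) If $u\ge0$ is an integer with $e^ur>2e(u+2)$, then*
$$\gamma(A_{e^{-u}})\ge\frac c{1+\ell}\exp\Big(-\big(2\sqrt\ell-\sqrt{3u}\big)_+^2\Big).$$

Part (a) is useful when the core holds most of the entity, and part (b) when it is small.

*Proof.* Let $m(D)=\mathbb P(x_1,x_2\in D,\ x_1\approx x_2)$. Pruning any closed convex $D\supseteq A_\theta$ also leads to $A_\theta$. Each step lowers $m$ by at most $2\theta$ times the measure deleted, so
$$m(D)-m(A_\theta)\le2\theta\,\gamma(D\setminus A_\theta).\tag{2}$$
Taking $D=\mathbb R^d$ shows that $g$ averages at most $2\theta$ on $A_\theta^c$. Markov's inequality gives (a).

For (b), let $D_j=A_{e^{-j}}$, so $D_{-1}=\emptyset$. Define $\kappa=e^{-j}$ on $D_j\setminus D_{j-1}$ for $j\ge0$. By (a), this defines $\kappa$ almost everywhere. For $0<q\le1$, (2) gives
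$$\mathbb E[g\kappa^{q-1}]\le\sum_{j\ge0}e^{j(1-q)}\big(m(D_j)-m(D_{j-1})\big)\le2e\,\mathbb E\kappa^q.$$
By Hölder's inequality, $\mathbb Eg^q\le(\mathbb E[g\kappa^{q-1}])^q(\mathbb E\kappa^q)^{1-q}$. With Lemma 1 this yields
$$\mathbb E\kappa^q\ge r^{4q/(3+q)}/(2e),\qquad0\le q\le1.\tag{3}$$

By (F1), the set $(1-t)A_\theta+tA_{\theta'}$ satisfies (1) at level $\theta^{1-t}\theta'^{\,t}$, so it lies in the core of that level. Using (F1) again, $\gamma(D_j)$ is log-concave in $j$. Also $\gamma(D_u)>0$, since $m(D_u)\ge r-2e^{-u}$. Set $q=\log(\gamma(D_{u+1})/\gamma(D_u))\ge0$. Then
$$\gamma(D_j)\le\gamma(D_u)e^{q(j-u)}\quad\text{for all }j.$$
If $q\ge1$, then $\mathbb E\kappa\le\sum_{j=0}^ue^{-j}e^{j-u}+e^{-u}=(u+2)e^{-u}<r/(2e)$. This contradicts (3), so $q<1$.

By (a) and Lemma 1, some integer $n\le C(1+\ell)$ has $\gamma(D_n^c)\le r/(4e)$. Therefore
$$\mathbb E\kappa^q\le(n+1)e^{-qu}\gamma(D_u)+r/(4e).$$
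Since $r\le r^{4q/(3+q)}$, (3) gives
$$\gamma(D_u)\ge\frac1{4e(n+1)}\exp\Big(qu-\frac{4q\ell}{3+q}\Big).$$
The supremum of $4q\ell/(3+q)-qu$ over $q\ge0$ is $(2\sqrt\ell-\sqrt{3u})_+^2$. ∎

### 3.2 The Shape of Match Neighborhoods

A large core could still break into many components. To exclude this, we study how $N(y)$ changes as $y$ moves. In Lemmas 3 and 5, we assume that $r\ge1/k$ and that $k$ exceeds a sufficiently large absolute constant. Let $M(y)$ be the covariance of $\gamma_{N(y)}$.

**Lemma 3.** *There are a number $\Lambda\le e^{C\sqrt L}$ and a matrix $0\prec\Sigma\preceq I$, with at most $CL$ eigenvalues below $1/2$, such that*
$$G=\{y:\Lambda^{-1}\Sigma\preceq M(y)\preceq\Lambda\Sigma\}\quad\text{satisfies}\quad\gamma(G)\ge1-k^{-4}.$$

Thus nearly all neighborhoods have about the same shape, and that shape is thin in only a few directions.

*Proof.* Fix $y$, and write $M=M(y)$ and $U=U(y)$. Let $Z$ be a sample of $\gamma_{N(y)}$ minus its mean. Up to translation, $\gamma_{N(y)}$ has density proportional to $1_K(z)e^{-|z|^2/2-\langle y,z\rangle}$. Hence $\partial_hM=-\mathbb E[ZZ^\top\langle Z,h\rangle]$. Put $\Xi_y(h)=M^{-1/2}(\partial_hM)M^{-1/2}$. By Cauchy–Schwarz, (F2) and $M\preceq I$,
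$$|v^\top\Xi_y(h)v|\le C|h|\quad\text{for all unit vectors }v.\tag{4}$$
We claim that for $\xi\sim\gamma$,
$$\mathbb E\|\Xi_y(\xi)\|_{\rm op}\le C\sqrt U.\tag{5}$$

Work in an eigenbasis of $M$, with eigenvalues $\lambda_i$. Call $i$ *thin* if $\lambda_i<1/2$. By (F3) and (F4), we can write $Z$ as a $1$-Lipschitz function of $X\sim\gamma$, such that $D=Z-X$ has mean zero and $\mathbb E|D|^2\le2U$. Since $(1-\sqrt{\lambda_i})^2\le\mathbb ED_i^2$, the number $n$ of thin indices is at most $24U$.

Let $\|\cdot\|$ be the Hilbert–Schmidt norm. For a symmetric matrix $B$ and $Z',Z''\in\{X,Z\}$, the Gaussian Poincaré inequality gives
$$\operatorname{Var}(Z'^\top BZ'')\le\mathbb E(|BZ'|+|BZ''|)^2\le4\|B\|^2.$$
Let $T=\mathbb EZ^{\otimes3}$, with matrix slices $T_i$. Apply this variance bound to the slices. Since $D$ and $Z_i$ are centered and $\mathbb ET(X,X,X)=0$, Cauchy–Schwarz gives
$$\|T\|^2=\mathbb E\big[T(D,Z,Z)+T(X,D,Z)+T(X,X,D)\big]\le6\sqrt{2U}\,\|T\|,$$
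$$\|T_i\|^2=\mathbb E[Z_i\,Z^\top T_iZ]\le2\sqrt{\lambda_i}\,\|T_i\|.$$
So $\|T\|^2\le72U$ and $\|T_i\|^2\le4\lambda_i$.

The $(i,j)$ entry of $\Xi_y(\xi)$ is $-\sum_lT_{ijl}\xi_l/\sqrt{\lambda_i\lambda_j}$. We bound its blocks separately.

- The block with no thin index has expected squared Hilbert–Schmidt norm at most $4\|T\|^2$.
- Each block with one thin index has expected squared Hilbert–Schmidt norm at most $8n$.
- The block with two thin indices has operator norm at most $2\max_v|v^\top\Xi_y(\xi)v|$, where $v$ ranges over a $1/4$-net of at most $9^n$ unit vectors. By (4), each term is a centered Gaussian of bounded variance. The expected maximum is at most $C\sqrt n$.

This proves (5).

Define the metric $\delta(M,M')=\min\{t:e^{-t}M\preceq M'\preceq e^tM\}$. Differentiating $\log v^\top M(y_s)v$ along a smooth curve $y_s$ shows that the distance between the endpoint matrices is at most $\int\|\Xi_{y_s}(\dot y_s)\|_{\rm op}\,ds$. By (4), $y\mapsto M(y)$ is $C$-Lipschitz in this metric.

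Now let $Y,Y'\sim\gamma$ be independent, and take $y_s=Y\cos s+Y'\sin s$ for $0\le s\le\pi/2$. For each $s$, the vectors $y_s$ and $\dot y_s$ are independent standard Gaussians. By (5) and Lemma 1,
$$\mathbb E\,\delta(M(Y),M(Y'))\le C\sqrt L.$$
Markov's inequality gives a point $y_0$ with $U(y_0)\le CL$ and $\mathbb E\,\delta(M(Y),M(y_0))\le C\sqrt L$. Take $\Sigma=M(y_0)$ and apply Gaussian concentration to $\delta(M(Y),\Sigma)$. ∎

**Lemma 4.** *Let $Q$ be convex with $\gamma(Q)>0$, and let $M$ be the covariance of $\gamma_Q$. If $|M^{-1/2}v|\le c$, then $\gamma(Q\cap(Q+v))\ge c\,\gamma(Q)^9$.*

This turns information about covariances into overlap between neighborhoods.

*Proof.* Let $b$ be the mean of $\gamma_Q$, and let $W_\xi=\langle\xi,z-b\rangle$ with $z\sim\gamma_Q$. By (F2), there is an absolute $c_0>0$ such that $\mathbb Ee^{2W_\xi}\le C$ on the ellipsoid $|M^{1/2}\xi|\le c_0$. On its boundary,
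$$\mathbb Ee^{W_\xi}\ge1+\tfrac12\mathbb E(W_\xi)_+^2\ge1+c.$$
So if $|M^{-1/2}v|$ is small enough, the function $\log\mathbb Ee^{W_\xi}-\langle\xi,v\rangle$ is positive on the boundary. It vanishes at zero, so it has an interior minimum $\xi$. There the tilted measure $\nu_\xi\propto e^{W_\xi}\gamma_Q$ has mean $b+v$.

Let $\nu$ be $\nu_\xi$ translated by $-v$. Both $\nu$ and $\gamma_Q$ are strongly log-concave with mean $b$. Apply (F6) to their translates by $-b$, and then use Cauchy–Schwarz, (F3) and (F4):
$$\gamma(Q)\le e^{-|b|^2/2}\int_Qe^{-\langle b,z-b\rangle}d\nu\le e^{|b|^2/2}\nu(Q)^{1/2}\le\frac{\nu(Q)^{1/2}}{\gamma(Q)}.$$
Since $\mathbb Ee^{W_\xi}\ge1$, Cauchy–Schwarz now gives
$$\gamma(Q)^4\le\nu(Q)=\nu_\xi(Q+v)\le C\gamma_Q(Q+v)^{1/2}.$$
Squaring and multiplying by $\gamma(Q)$ proves the lemma. ∎

### 3.3 Connectivity of the Core

Let $A$ be a nonempty closed convex set satisfying (1), and let $A^t=\{x:\operatorname{dist}(x,A)\le t\}$. Put $\eta=\theta e^{-3\sqrt L}$ and assume $\eta\ge1/k$.

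If $|v|\le1$ and $\gamma(D)\ge1/k$, then $\langle z,v\rangle\le2\sqrt L$ on at least half of $D$. Hence, for large $k$,
$$\gamma(D+v)=\int_De^{-\langle z,v\rangle-|v|^2/2}d\gamma\ge e^{-3\sqrt L}\gamma(D).$$
Taking $D=N(a)\cap A$ for $a\in A$ gives
$$\gamma(N(x)\cap A^t)\ge\eta\quad\text{for all }x\in A^t,\ 0\le t\le1.\tag{6}$$

**Lemma 5.** *Let $0\le s<t\le1$ with $t-s\ge1/(2L)$. Let $B$ be a Borel set with $\gamma(A^s\cap B)\ge\eta/2$ and $\gamma(A^s\setminus B)\ge\eta/2$. Let $\partial$ be the set of $y\in A^s$ such that*
$$\gamma\{z\in N(y)\cap A^t:1_B(z)\ne1_B(y)\}\ge\eta/4.$$
*Then $\gamma(\partial)\ge\eta e^{-C\sqrt L}$.*

So every substantial cut has many points with many matches across it. The sharp exponents depend on this bound being linear in $\eta$.

*Proof.* We may assume $\gamma(\partial)\le\eta/8$. For $\sigma\in\{s,t\}$ and $y\in A^s$, define
$$\phi_\sigma(y)=\frac{\gamma(N(y)\cap A^\sigma\cap B)}{\gamma(N(y)\cap A^\sigma)}.$$
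Let $f_\sigma$ be $\phi_\sigma$ truncated to $[1/4,3/4]$. Outside $\partial$, (6) shows that $f_\sigma=3/4$ on $B$ and $f_\sigma=1/4$ off $B$. In particular, $\nabla f_\sigma=0$ almost everywhere outside $\partial$.

Each line parallel to $v$ meets $N(y)\triangle N(y+v)$ in length at most $2|v|$, so this set has Gaussian measure at most $|v|$. By (6), $\phi_\sigma$ is therefore $2k$-Lipschitz on $A^s$.

*Step 1: A neighborhood that straddles the cut.* The function $f_s$ takes each of its extreme values on a set of measure at least $\eta/4$. Applying (F3) to $\gamma_{A^s}$,
$$c\eta\le\int_{A^s}|\nabla f_s|\,d\gamma\le2k\,\gamma\{y\in A^s:\tfrac14<\phi_s(y)<\tfrac34\}.$$
The last set has measure at least $ck^{-2}>k^{-4}$, so it contains a point $x\in G$.

Let $\nu=\gamma_{N(x)\cap A^s}$. Then $\nu\le\gamma/\eta$, $\nu(B)\in(1/4,3/4)$ and $\nu(\partial)\le1/8$. So $f_t$ takes each extreme value with $\nu$-probability at least $1/8$.

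*Step 2: A better gradient bound.* We show that
$$|\Sigma^{1/2}\nabla\phi_t(y)|\le e^{C\sqrt L}\quad\text{for almost every }y\in G\cap A^s.\tag{7}$$
Fix $y\in G\cap A^s$ and $v$ with $|\Sigma^{-1/2}v|\le c\Lambda^{-1/2}$. By (F1), the function
$$\Psi(\tau,\sigma)=\gamma\big(N(y)\cap N(y+\tau v)\cap A^\sigma\big)$$
is jointly log-concave. Lemma 4 gives $\gamma(N(y)\cap N(y+v))\ge ck^{-9}$. Since $\gamma(A)\ge1/k$, concentration gives $\gamma(A^w)\ge1-k^{-10}$ for $w=C\sqrt L$. Thus $\Psi(1,w)\ge k^{-10}$, while $\Psi(0,s)\ge1/k$.

Let $\varepsilon=(t-s)/w\ge cL^{-3/2}$. Since $(1-\varepsilon)s+\varepsilon w\le t$, log-concavity gives $\Psi(\varepsilon,t)\ge k^{-10}$. Using it again, for $0\le\tau\le\varepsilon$,
$$\Psi(\tau,t)\ge\Psi(0,t)\,k^{-10\tau/\varepsilon}\ge\Psi(0,t)\,(1-10L\tau/\varepsilon).$$
Moving $y$ by $\tau v$ therefore lowers the numerator and the denominator of $\phi_t$ by at most $10L\tau\Psi(0,t)/\varepsilon$ each. The same holds for $-v$. Both functions are Lipschitz, and the denominator at $y$ is $\Psi(0,t)$. Wherever both are differentiable, we get $|\langle\nabla\phi_t,v\rangle|\le20L/\varepsilon$. Maximizing over $v$ proves (7).

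*Step 3: Isoperimetry inside the neighborhood.* Let $(\lambda_i,e_i)$ be the eigenpairs of $\Sigma$, let $b$ be the mean of $\gamma_{N(x)}$, and put
$$V(z)=\sum_{\lambda_i<1/2}\langle z-b,e_i\rangle^2/\lambda_i.$$
The measure $\nu$ is $\gamma_{N(x)}$ conditioned on an event of probability at least $1/k$. Since $x\in G$, (F2) gives $\mathbb E_\nu V\le CL^3\Lambda$.

Set $h=16\max(1,\mathbb E_\nu V)\le e^{C\sqrt L}$ and $\nu'\propto e^{-V/h}\nu$. We have $\mathbb E_\nu[1-e^{-V/h}]\le1/16$. So $\nu'\le2\nu$, and $f_t$ takes each extreme value with $\nu'$-probability at least $1/16$.

The support of $\nu'$ is convex, and its potential $|z|^2/2+V(z)/h$ has Hessian at least $(h\Sigma)^{-1}$. It becomes strongly log-concave under the map $z\mapsto(h\Sigma)^{-1/2}z$. Apply (F3), using (7) on $G$ and the $2k$-Lipschitz bound off $G$:
$$\frac1{32}\le C\sqrt h\;\mathbb E_{\nu'}|\Sigma^{1/2}\nabla f_t|\le\frac{C\sqrt h}{\eta}\Big(e^{C\sqrt L}\gamma(\partial)+2k\cdot k^{-4}\Big).$$
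The second term contributes at most $C\sqrt h\,k^{-2}<1/64$. Rearranging proves the lemma. ∎

**Theorem 1.** *There is an absolute constant $C_1$ with the following property. Let $r\ge1/k$ and $e^{C_1\sqrt L}/k\le\theta\le1$, and let $A$ be a closed convex set satisfying (1). With probability at least $1-k^{-2}$, all records in $A$ belong to one component of the match graph.*

No quantity in this statement depends on $d$ or on the shape of $K$.

*Proof.* Assume $A\neq\emptyset$. Taking $C_1$ large forces $k$ to be large and $\eta\ge1/k$. Let $n=\lceil\log_2k\rceil\le2L$, and define shrinking regions $\Omega_j=A^{1-j/n}$ for $0\le j\le n$.

Split the records into batches $0,\dots,2n$, each of size at least $k/(6L)$. Let $\beta$ be the smaller of $\eta/4$ and the bound in Lemma 5. For large $C_1$, a batch misses a given set of measure at least $\beta$ with probability at most $k^{-4}$, even if one record is omitted.

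Call a record of batch $0$ lying in $\Omega_j$ a *$j$-anchor*. By (6), except with probability $(n+1)k^{-3}$,
$$\text{for every }j\text{, every record in }\Omega_j\text{ matches a }j\text{-anchor.}\tag{8}$$
Let $\Gamma_j$ be the match graph on batches $0,\dots,2j$. Let $z_j$ count its components that contain a $j$-anchor. We show that $z_j\le\max(1,z_{j-1}/2)$, provided that (8) holds and none of the misses below occurs.

Condition on batches $0,\dots,2j-2$. If at most one component of $\Gamma_{j-1}$ contains a $j$-anchor, then $z_j\le1$. Otherwise, let $\mathcal C$ be any such component and let $p$ be a $j$-anchor outside it. Put $B=\bigcup_{x\in\mathcal C}N(x)$. By (6), $\gamma(\Omega_j\cap B)\ge\eta$.

*Case 1: $\gamma(N(p)\cap B)\ge\eta/2$.* Except with probability $k^{-4}$, batch $2j-1$ has a record in this set. That record joins $\mathcal C$ to $p$.

*Case 2: $\gamma(N(p)\cap B)<\eta/2$.* Then $\gamma(\Omega_j\setminus B)\ge\eta/2$ by (6). Apply Lemma 5 with $A^s=\Omega_j$ and $A^t=\Omega_{j-1}$. Except with probability $2k^{-4}$, batch $2j-1$ has a record $y\in\partial$, and batch $2j$ has a record $y'\in N(y)\cap\Omega_{j-1}$ on the other side of $B$. The one of $y,y'$ inside $B$ matches a record of $\mathcal C$. The other matches no record of $\mathcal C$, so by (8) it matches a $(j-1)$-anchor outside $\mathcal C$.

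Every $j$-anchor is a $(j-1)$-anchor. So in both cases, $\mathcal C$ is joined to another component counted by $z_{j-1}$. Each component counted by $z_j$ thus contains at least two counted by $z_{j-1}$, as required.

Since $z_0\le k\le2^n$, we get $z_n\le1$. By (8), all records in $\Omega_n=A$ are connected. A union bound over rounds and components gives failure probability at most $(3n+1)k^{-3}\le k^{-2}$. ∎

### 3.4 The Performance Bounds

**Theorem 2.** *There are absolute constants $c,C_2>0$ such that, with $L'=L-C_2\sqrt L$,*
$$P_k\ge\frac c{L^2}\exp\Big(-2\big(2\sqrt\ell-\sqrt{3L'}\big)_+^2\Big)\qquad\text{if }L'\ge\ell,\tag{9}$$
$$P_k\ge1-5\exp\Big(-\big(\sqrt{L'}-\sqrt{4\ell/3}\big)^2\Big)\qquad\text{if }L'\ge4\ell/3.\tag{10}$$

The theorem also covers fixed $r$. For example, if $r=1/2$ then $1-P_k\le k^{-1+o(1)}$, uniformly over all dimensions and norms.

*Proof.* Take $C_2\ge C_1+1$ so large that $L'\ge0$ forces $k$ to be large. Let $u=\lfloor L-C_1\sqrt L\rfloor$ and $\theta=e^{-u}$. Theorem 1 gives
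$$P_k\ge\gamma(A_\theta)^2-k^{-2}.$$
Since $u\ge L'+\sqrt L-1$ and $L'\ge\ell$, Lemma 2(b) applies. It bounds $\gamma(A_\theta)^2$ below by an expression of the form (9). That expression is at least $cL^{-2}k^{-0.15}$, so subtracting $k^{-2}$ only changes $c$.

For (10), let $\delta\ge1/k$ be the exponential in that formula. Since $4\theta\le e^{-L'}$, Lemmas 1 and 2(a) give $\gamma(A_\theta)\ge1-2\delta$. Hence $P_k\ge1-4\delta-k^{-2}\ge1-5\delta$. ∎

To apply this to a dataset, let $R$ and $S$ be the sets of output pairs and true pairs, as in [1]. Suppose the entities share a noise covariance, so that $r$ is the expected recall on validation pairs. Suppose also that the entity sizes are fixed, and that every entity with duplicates has at least $k$ records. Extra records only add paths, so every ICAR system satisfies
$$\mathbb E[Recall(R,S)]\ge P_k,\qquad\mathbb E\big[|R|\cdot Prec(R,S)\big]\ge P_k|S|.$$
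The argument in [1] gives these inequalities with $r$ in place of $P_k$. They hold for any number of entities and any placement of their means. With unequal sizes or covariances, Theorem 2 applies to each entity separately.

## 4 Optimality of the Bounds

Let $P^*(r,k)$ be the infimum of $P_k$ over all dimensions and all sets $K$ with direct recall $r$. The examples below use Euclidean balls. If the entity means are moved far apart, the expected recall of the connected components system in [1] tends to $P_k$. The examples therefore also limit guarantees for whole datasets.

Let $\Phi$ be the standard normal distribution function. For $r<1/2$, define $\ell'$ by $\Phi(-\sqrt{2\ell'})=r$. Then $\ell'=\ell-O(\log\ell)$ as $r\to0$.

**Theorem 3.** *Let $0<r<1/2$.*

*(a) If $\sqrt2\,kr<1$, then $P^*(r,k)\le r/(1-\sqrt2\,kr)$.*

*(b) If $3\ell'/4\le L\le4\ell'/3$, then*
$$P^*(r,k)\le r+ke^{-8\ell'/5}+\exp\Big(-2\big(2\sqrt{\ell'}-\sqrt{3L}\big)^2\Big).$$

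*(c) For every $t\ge0$, $\;P^*(r,k)\le\Phi(t)+k\exp\big(-(\sqrt{8\ell'}+t)^2/6\big)$.*

Part (a) uses one dimension, where chains are rare. Parts (b) and (c) use high dimension, where a few hubs account for most matches.

*Proof.* For (a), take $d=1$ and $K=[-\tau,\tau]$. With $Y$ standard normal,
$$g(x)\le\mathbb P(|Y|\le\tau)\le\sqrt2\,\mathbb P(|Y|\le\tau/\sqrt2)=\sqrt2\,r.$$
The expected number of paths from $x_1$ to $x_2$ with $j$ intermediate records is at most $r(\sqrt2\,kr)^j$. Sum over $j\ge0$.

For (b) and (c), fix $r$ and $k$. In dimension $d$, let $K$ be the Euclidean ball with direct recall $r$. We have
$$\frac{2d-|x_i-x_j|^2}{\sqrt{2d}}=a_i+a_j+\sqrt2\,c_{ij},\qquad a_i=\frac{d-|x_i|^2}{\sqrt{2d}},\quad c_{ij}=\frac{\langle x_i,x_j\rangle}{\sqrt d}.$$
As $d\to\infty$, the variables $a_i$ and $c_{ij}$ for $i<j$ converge jointly to independent standard normals. The match graph therefore converges in law to the graph in which $i\approx j$ when
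$$a_i+a_j+\sqrt2\,c_{ij}\ge w,\qquad w=\sqrt{8\ell'}.$$
It suffices to bound the connection probability in this graph.

Given $a_i=a$, each edge at $i$ has probability $p(a)=\Phi((a-w)/\sqrt3)$. If $a_1\le-t$, record $1$ has a neighbor with probability at most $ke^{-(w+t)^2/6}$. Since $\mathbb P(a_1>-t)=\Phi(t)$, this proves (c).

For every $\tau\ge0$, we have $p(a)\le e^{-\tau(w-a)+3\tau^2/2}$. Taking $\tau=w/(3+q)$ gives
$$\mathbb E\,p(a_1)^q\le e^{-4q\ell'/(3+q)},\qquad q\ge0.\tag{11}$$
If records $1$ and $2$ are connected, then they match, have a common neighbor, or have distinct neighbors among records $3,\dots,k$. The first event has probability $r$. By (11) with $q=2$, the second has probability at most $ke^{-8\ell'/5}$.

Given $a_1,a_2$, union bounds show that the third event has probability at most
$$\min\{1,\ kp(a_1),\ kp(a_2),\ k^2p(a_1)p(a_2)\}\le(kp(a_1))^q(kp(a_2))^q$$
for any $q\in[0,1]$. Take expectations and use (11) with $q=\sqrt{12\ell'/L}-3\in[0,1]$. This proves (b). ∎

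**Corollary 1.** *For fixed $\alpha$ and $k=\lceil r^{-\alpha}\rceil$, the value $P^*(r,k)$ behaves as in Table 1 when $r\to0$. For fixed $\rho\in(1/2,1)$, the least $k$ with $P^*(r,k)\ge\rho$ is*
$$r^{-4/3}\exp\Big(\Theta_\rho\big(\sqrt{\log(1/r)}\big)\Big).$$

In particular, a correction of order $\sqrt{\log k}$ to the threshold for $\log k$ is unavoidable.

*Proof.* The first row follows from $P_k\ge r$ and Theorem 3(a). For $1<\alpha<4/3$, compare (9) with Theorem 3(b). The first two terms of that upper bound are negligible, since $8/5-\alpha>4/15>2(2-\sqrt3)^2$. For $\alpha=4/3$, use (9) and $P_k\le1$. The last row follows from (10).

By (10), recall $\rho$ is guaranteed once $L\ge4\ell/3+C_\rho\sqrt\ell$. Conversely, choose $t>0$ with $\Phi(t)<\rho$. If $P^*(r,k)\ge\rho$, then Theorem 3(c) gives, for small $r$,
$$k\ge(\rho-\Phi(t))\,e^{(\sqrt{8\ell'}+t)^2/6}\ge r^{-4/3}e^{c_\rho\sqrt\ell}.\qquad∎$$

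## 5 Conclusions

Under Gaussian noise and norm-based matching, the recall on labeled pairs and the entity size together give a guarantee on chains of matches. The bound of Barnes, Miller and Dubrawski is asymptotically optimal for entities with far fewer than $1/r$ records. Slightly above that size, it improves by a polynomial factor. At about $r^{-4/3}$ records, nearly all true pairs are recovered in every dimension and every norm.

These results concern entities with many records, and we have not made the constants explicit. They also leave $|R|$ uncontrolled, so it must still be counted on the test set to detect runaway merging. Two questions remain open. One is the shape of the jump in Table 1, in the range where $kr$ lies between a constant and $e^{C\sqrt{\log k}}$. The other is whether some fixed power of $1/r$ suffices for all log-concave noise distributions.

## References

[1] M. Barnes, K. Miller and A. Dubrawski. Performance bounds for pairwise entity resolution. arXiv:1509.03302, 2015.

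[2] O. Benjelloun, H. Garcia-Molina, D. Menestrina, Q. Su, S. E. Whang and J. Widom. Swoosh: a generic approach to entity resolution. *VLDB Journal*, 2009.

[3] K. Pavani, G. Aluri, P. Jadhav, N. Prasad and K. Sanka. Entity resolution in practice: lessons from a self-serve pipeline. arXiv:2607.26298, 2026.

[4] M. D. Penrose. Extremes for the minimal spanning tree on normally distributed points. *Advances in Applied Probability*, 1998.

[5] W. Hu. Dimension-uniform connectivity laws and hitting times for spherical random geometric graphs. arXiv:2611.30377, 2026.

[6] M. Radovanović, A. Nanopoulos and M. Ivanović. Hubs in space: popular nearest neighbors in high-dimensional data. *JMLR*, 2010.

[7] L. Devroye, A. György, G. Lugosi and F. Udina. High-dimensional random geometric graphs and their clique number. *Electronic Journal of Probability*, 2011.

[8] C. Borell. Positivity improving operators and hypercontractivity. *Mathematische Zeitschrift*, 1982.

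[9] E. Mossel, K. Oleszkiewicz and A. Sen. On reverse hypercontractivity. arXiv:1108.1210, 2011.

[10] M. Fathi, E. Indrei and M. Ledoux. Quantitative logarithmic Sobolev inequalities and stability estimates. arXiv:1410.6922, 2014.

[11] S. Nakamura and H. Tsuji. Hypercontractivity beyond Nelson's time and its applications to Blaschke–Santaló inequality and inverse Santaló inequality. arXiv:2212.02866, 2022.

[12] G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Mathematics* 1206, 1986.

[13] S. Bubeck and R. Eldan. The entropic barrier: a simple and optimal universal self-concordant barrier. *COLT*, 2015.

[14] S. Nakamura and H. Tsuji. The Gaussian correlation inequality for centered convex sets and the case of equality. arXiv:2504.04337, 2025.

[15] K. Censor-Hillel, M. Ghaffari, G. Giakkoupis, B. Haeupler and F. Kuhn. Tight bounds on vertex connectivity under sampling. *SODA*, 2015.

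[16] A. Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 1973.

[17] C. Borell. Convex measures on locally convex spaces. *Arkiv för Matematik*, 1974.

[18] L. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Communications in Mathematical Physics*, 2000.

[19] M. Talagrand. Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis*, 1996.
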